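# The Cost of Calculating Normalized Maximum Likelihood Code Length from the Partition Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier formula of Suzuki and Yamanishi expresses the normalized maximum likelihood code length of an exponential family through its partition function. This paper studies how efficient such a calculation can be. We consider $K$-dimensional Gaussian-smoothed, strongly log-concave families whose Fisher information lies between $I$ and $\kappa I$. For luckiness uniform on a suitable box, every randomized algorithm with an error of $\varepsilon$ nats needs $\kappa^{K/2}e^{-2\varepsilon}/\mathrm{poly}(K)$ exact evaluations of the partition function, at every sample size $N$. Monte Carlo integration of the Fourier formula attains this bound up to a factor $e^{O(K/N)}\,\mathrm{poly}(K,\log N,1/\varepsilon)$. We also treat logistic regression, whose partition function has a closed form. Its log parametric complexity can be approximated within a constant factor in polynomial time, but has no polynomial-time approximation scheme unless P = NP.

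## I. Introduction

### A. Background and Our Contribution

The normalized maximum likelihood (NML) code length is the negative maximized log likelihood plus the logarithm of a normalizer, the *parametric complexity* (PC). Shtarkov [1] showed that it minimizes the worst-case regret. For continuous data, the normalizer is usually weighted by a *luckiness* function $w$ [2]. Rissanen [3] found its asymptotic behavior in fixed dimension.

Suzuki and Yamanishi [4] gave an exact formula for exponential families. Let $Z$ be the partition function, and let $\eta(\mu)$ be the canonical parameter corresponding to the expectation parameter $\mu\in\mathbb R^K$. At sample size $N$, their formula is

$$
\mathrm{PC}_N=\frac1{(2\pi)^K}\int d\mu\,w(\mu)\int d\omega\,e^{-i\omega^\top\mu}\left(\frac{Z(\eta(\mu)+i\omega/N)}{Z(\eta(\mu))}\right)^N. \tag{1}
$$

This integral has dimension $2K$ for every $N$. Their examples all have $K=1$, so it is natural to ask whether (1), or a better formula based on $Z$, remains efficient as $K$ grows.

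We prove an exponential lower bound for all algorithms that evaluate $Z$, and show that (1) attains its exponent as $N$ grows. We then show that the calculation can be hard even when $Z$ is given in closed form.

### B. Significance of This Paper

#### 1) Optimal Number of Evaluations

Within the class of Section II, the log PC is known in advance to within $\frac K4\log\kappa$. For a suitable box as the luckiness region, we show that the smallest error attainable with $q$ evaluations of $Z$ is

$$
\frac12\Big(\frac K2\log\kappa-\log q\Big)_+ +O\Big(\frac KN+\log(K+\log N)\Big). \tag{2}
$$

Thus $e^{o(K)}$ evaluations give no improvement at leading order. The lower bound allows exact values at arbitrary complex arguments and uses no complexity assumption. If the base density and its gradient may also be evaluated, (2) holds without the term $K/N$.

#### 2) Approximability for a Closed-Form Partition Function

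For logistic regression with $n$ responses and $K$ unrestricted coefficients, the linear dependencies among the design rows determine the log PC up to a factor of two and an additive $O(K)$. This yields a polynomial-time approximation. In contrast, an additive error of $cK\log n$ is NP-hard to attain, for an absolute constant $c>0$. The difficulty therefore already appears at the order of the BIC penalty.

### C. Related Work

#### 1) Optimal Number of Evaluations

The reduction of the PC to a parameter integral is used in [5] and proved for general continuous models in [6]. Sampling methods for the PC appear in [7], [8]. Ge, Lee, and Lu [9] study the calculation of $Z$ itself, which takes polynomially many queries for well-conditioned log-concave densities. We know of no earlier lower bound for calculating the PC from $Z$.

Hiding a bump is a classical way to bound the cost of integration (see, e.g., [10]). It is not enough here, because $Z$ is analytic and one exact value can reveal a remote bump. We mask the bump with Gaussian perturbations, an idea taken from lower bounds for adaptive sensing and linear sketches [11], [12]. The construction must do this while preserving the bounds on the Fisher information.

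#### 2) Approximability for a Closed-Form Partition Function

Dowty [13] bounded the Jeffreys integral of logistic regression. Regret bounds of order $K\log n$ with unrestricted coefficients appear in [14], [15]. Our bounds match within a constant factor for each individual design. They use the entropy program introduced in [16] for counting matroid bases. Koivisto's hardness theorem [17] concerns the search for a model with the best NML score, whereas ours concerns the evaluation of one score.

## II. Normalized Maximum Likelihood Code Length and Queries

Fix $\kappa>1$. In Sections II–IV, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $\kappa$. Let $\gamma$ be the standard normal density on $\mathbb R^K$.

**Definition 1.** A positive integrable function $p$ is *$v$-narrow* if $\log p(x)+|x|^2/(2v)$ is concave. It is *$v$-wide* if this function is convex.

Both properties are preserved by translation and exponential tilting. We use the following standard facts.

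**Lemma 1.**

1. The convolution of a $v$-narrow and a $v'$-narrow function is $(v+v')$-narrow, and likewise for wide functions. The convolution of $\gamma$ with any density is $1$-wide.
2. A $v$-narrow law $P$ satisfies $\mathrm{Var}_Pf\le vE_P|\nabla f|^2$ and $\mathrm{KL}(Q\|P)\le\frac v2E_Q|\nabla\log(dQ/dP)|^2$.
3. A $v$-narrow density is at least $(2\pi v)^{-K/2}$ at its mean. A $v$-wide density is at most $(2\pi v)^{-K/2}$ everywhere.

*Proof.* Write the functions in 1) as $e^{-|x|^2/2v}F_1$ and $e^{-|x|^2/2v'}F_2$, and put $\alpha=v/(v+v')$. Their convolution is

$$
e^{-|x|^2/2(v+v')}\int e^{-|u|^2(v+v')/2vv'}F_1(\alpha x+u)F_2((1-\alpha)x-u)\,du .
$$

Integration preserves log-concavity by Prékopa's theorem and log-convexity by Hölder's inequality. The latter also applies to $(\gamma*p)(x)=\gamma(x)\int e^{x^\top y-|y|^2/2}p(y)dy$.

Part 2) consists of the Poincaré and logarithmic Sobolev inequalities [18].

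For 3), let $e^{-V}$ be $v$-narrow, with mean $\mu$ and covariance eigenvalues $\lambda_i$. Strong convexity and the Gaussian bound on entropy give

$$
V(\mu)\le EV-\sum_i\frac{\lambda_i}{2v}\le\frac12\sum_i\Big(\log(2\pi e\lambda_i)-\frac{\lambda_i}v\Big)\le\frac K2\log(2\pi v).
$$

If $p$ is $v$-wide, then $p(x+u)\ge p(x)e^{\xi^\top u-|u|^2/2v}$ for some $\xi=\xi(x)$. Integrating over $u$ gives the claim. ∎

For a base density $h$, define

$$
p_\eta(x)=\frac{h(x)e^{\eta^\top x}}{Z(\eta)},\qquad Z(\eta)=\int h(x)e^{\eta^\top x}dx,\qquad \psi=\log Z,\qquad \mu(\eta)=\nabla\psi(\eta).
$$

**Definition 2.** The class $\mathcal H_K$ consists of all $h=\gamma*e^{-U}$ such that $e^{-U}$ is $(\kappa-1)$-narrow and $\|\mu(0)\|_\infty\le\kappa$.

The last condition only restricts the location. Under $p_\eta$, a datum has the form $X=Y+\eta+W$, where $W\sim\gamma$ is independent of $Y$, and $Y$ has density proportional to $e^{\eta^\top y-U(y)}$. Hence

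$$
\mu(\eta)=\eta+E_\eta Y,\qquad I\preceq\nabla^2\psi\preceq\kappa I .
$$

In particular, $\mu(\cdot)$ is a bijection of $\mathbb R^K$, and the maximum likelihood estimator of $\mu$ is the sample mean $\bar x$.

We normalize the luckiness by $\int w=1$ and set

$$
\mathrm{PC}_N=\int p_{\eta(\bar x)}(x^N)\,w(\bar x)\,dx^N .
$$

Let $S=N^{-1/2}\sum_{i\le N}(Y_i-E_\eta Y)$ and $f_\eta(y)=E_\eta e^{-|S-y|^2/2}$. The density of $\bar X$ under $\eta$ is

$$
r_\eta(\mu)=\Big(\frac N{2\pi}\Big)^{K/2}f_\eta\big(\sqrt N(\mu-\mu(\eta))\big)=r_0(\mu)\,e^{N(\eta^\top\mu-\psi(\eta)+\psi(0))}. \tag{3}
$$

The likelihood ratio depends only on $\bar x$, so $\mathrm{PC}_N=\int w(\mu)r_{\eta(\mu)}(\mu)d\mu$. Fourier inversion of $r_\eta$ gives (1). Equivalently,

$$
\mathrm{PC}_N=\Big(\frac N{2\pi}\Big)^{K/2}\bar G,\qquad \bar G=\int w(\mu)G(\mu)d\mu,\qquad G(\mu)=f_{\eta(\mu)}(0). \tag{4}
$$

The variable $S+W$ is centered and $\kappa$-narrow, and its density at zero is $(2\pi)^{-K/2}G(\mu)$. By Lemma 1,

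$$
\kappa^{-K/2}\le G(\mu)\le1. \tag{5}
$$

**Definition 3.** A *query* returns the exact value of a real linear functional of $h$. An *algorithm* knows $K,N,\kappa,w$, and chooses each query measurably from a random seed and the earlier answers. It has *error $\varepsilon$* if, for every $h\in\mathcal H_K$, its output is within $\varepsilon$ of $\log\mathrm{PC}_N$ with probability at least $2/3$.

**Remark 1.** A value of $Z$, or of one of its partial derivatives, at a complex argument costs two queries. A value of $h$ or of one of its partial derivatives costs one. By (5), the error $\frac K4\log\kappa$ needs no queries.

## III. Lower Bound on the Number of Queries

**Theorem 1.** Let $1\le m<K$. There is $\ell\le CK^5\kappa^{K/(2m)}$ such that the following holds when $w$ is uniform on $[0,\ell]^m\times[-1,1]^{K-m}$. For every $N\ge1$ and $\varepsilon>0$, an algorithm with error $\varepsilon$ and at most $q$ queries satisfies

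$$
q+1\ge c^mK^{-5}\kappa^{K/2}e^{-2\varepsilon}.
$$

**Remark 2.** The choice $m=1$ loses only a polynomial factor, but makes one side of the box exponentially long. With $m\approx K/\log K$, all sides have polynomial length and the loss is $e^{o(K)}$.

We first bound the power of adaptive queries.

**Lemma 2.** Let $\zeta\ge1$. Under $P_0$, let $g\sim\mathcal N(0,I_n)$. Under $P_j$, replace its $j$th coordinate by $\zeta$. Suppose that a randomized procedure observes $q\le10^{-6}n/\zeta^2$ adaptively chosen linear functions of $g$. Then, for some $j$, its output laws under $P_0$ and $P_j$ have total variation distance at most $0.04$.

*Proof.* By orthogonalization, we may assume that the query directions $b_1,\dots,b_q$ are orthonormal. Under $P_0$, the answers $\xi_l=b_l^\top g$ are then independent standard normal variables.

Since $\sum_{l,j}b_{lj}^2=q$, there is $j$ such that $v=(b_{lj})_{l\le q}$ satisfies $E_0|v|^2\le q/n$. The variable $M=v^\top\xi$ is a martingale sum, so $E_0M^2\le q/n$ as well.

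Under either law, the distribution of $\xi_l$ given the seed and the earlier answers is the same as if the directions had been fixed in advance. On $\{|v|<1\}$, the likelihood ratio is therefore that of $\mathcal N(\zeta v,I-vv^\top)$ to $\mathcal N(0,I)$:

$$
(1-|v|^2)^{-1/2}\exp\Big(\zeta M-\frac{\zeta^2|v|^2}2-\frac{(M-\zeta|v|^2)^2}{2(1-|v|^2)}\Big).
$$

This is at least $0.98$ when $\zeta^2|v|^2\le0.01$ and $\zeta|M|\le0.01$. By Markov's inequality, both conditions hold with $P_0$-probability at least $0.98$. ∎

*Proof of Theorem 1.*

**Step 1: A bump.** Write $y=(u,z)\in\mathbb R^m\times\mathbb R^{K-m}$. Define $F(z)=\phi(|z|)$ by

$$
\phi(0)=0,\qquad \phi'(r)=\min\{Kr,\ (K^2-(r-K)/K)_+\}.
$$

Then $0\le F\le K^5$ and $|\nabla F|\le K^2$. The gradient is Lipschitz, and the eigenvalues of $\nabla^2F$ lie in $[-1/K,K]$. Here and below, Hessian bounds hold almost everywhere.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-\frac12,\frac12]$. Put

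$$
D(u,z)=F(z)\prod_{i\le m}\chi(u_i/L),\qquad L=C_0K^5 .
$$

The $uu$ and $uz$ blocks of $\nabla^2D$ have norms $O(K^6/L^2)$ and $O(K^{5/2}/L)$. For a large absolute constant $C_0$, it follows that

$$
D\ge0,\qquad |\partial_{u_i}D|\le1,\qquad z^\top\nabla_zD\ge0,\qquad -\tfrac2KI\preceq\nabla^2D\preceq2KI. \tag{6}
$$

Moreover, $D=K|z|^2/2$ when $\|u\|_\infty\le L/2$ and $|z|\le K$. Evaluating $D\ge0$ at $y-\nabla D(y)/(2K)$ also gives $|\nabla D|^2\le4KD$.

**Step 2: The families.** Set

$$
a=\frac1{\kappa-1}+\frac2K,\qquad b=\lceil\kappa^{K/(2m)}\rceil,\qquad \ell=2(1+a)Lb .
$$

Let $1\le n\le b^m$, to be chosen later. Divide the centers $u_0\in\{L,3L,\dots,(2b-1)L\}^m$ into $n$ groups, each of size at least $b^m/(2n)$. Let $D_j$ be the sum of $D(u-u_0,z)$ over group $j$. These translates have disjoint supports, so $D_j$ inherits the bounds on $D$.

For $t\in\mathbb R^n$, define

$$
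h_t=\gamma*\Big[e^{-a|y|^2/2}\Big(1-\sum_jt_j(1-e^{-D_j})\Big)\Big].
$$

This function is affine in $t$. With $t_0=1/(3K^2)$, call $t$ *flat* if $t\in[0,t_0]^n$. Call it *spiked* if one coordinate equals one and the others lie in $[0,t_0]$. In both cases $h_t=\gamma*e^{-U}$, where

$$
U=\frac a2|y|^2+\sum_j\Psi_{t_j}(D_j),\qquad \Psi_s(d)=-\log(1-s+se^{-d}).
$$

We have $\Psi_1(d)=d$ and $|\Psi_s''|\le\Psi_s'\le1$. For $s\le t_0$ we also have $\Psi_s'(d)\le2se^{-d}$, and hence

$$
\|\nabla^2\Psi_s(D_j)\|\le2se^{-D_j}(2K+4KD_j)\le5Ks\le2/K .
$$

Thus $\nabla^2U\succeq(\kappa-1)^{-1}I$ in both cases, and $\nabla^2U\preceq(a+2/K)I$ in the flat case.

From now on, write $Y=(u,z)$ for the random vector. Integration by parts gives $E_\eta\nabla U(Y)=\eta$, so (6) implies

$$
\|\eta_u-aE_\eta u\|_\infty\le1. \tag{7}
$$

Since $U$ is even in $z$, this gives $\|\mu(0)\|_\infty\le1/a\le\kappa$. Therefore $h_t\in\mathcal H_K$ for every flat or spiked $t$.

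**Step 3: Flat families have small PC.** For flat $t$, Lemma 1 shows that $S+W$ is $v$-wide with

$$
v=1+(a+2/K)^{-1}\ge\kappa/(1+4\kappa/K).
$$

Hence, for every $N$,

$$
\bar G\le v^{-K/2}\le e^{2\kappa}\kappa^{-K/2}. \tag{8}
$$

**Step 4: Spiked families have large PC.** Let $t_j=1$, and let $u_0$ belong to group $j$. Consider $\mu=(\mu_u,\mu_z)$ with

$$
\|\mu_u-(1+a)u_0\|_\infty\le L/4,\qquad \|\mu_z\|_\infty\le1, \tag{9}
$$

and take expectations under $\eta=\eta(\mu)$.

By (7) and $\mu_u=\eta_u+Eu$, we have $\|Eu-u_0\|_\infty\le L/3$. Evenness of $U$ gives $\eta_z^\top Ez\ge0$. Since $|\eta_z+Ez|^2\le K$, both $|Ez|^2$ and $\eta_z^\top Ez$ are at most $K$.

The Poincaré inequality, applied to the coordinates and then to $|z|^2$, gives $E|z|^4\le CK^2$. By Markov's and Chebyshev's inequalities, the event

$$
\mathcal E=\{\|u-u_0\|_\infty\le L/2,\ |z|\le K\}
$$

fails with probability at most $C/K^2$.

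Another integration by parts gives

$$
E[z^\top\nabla_zU]=K-m+\eta_z^\top Ez\le2K .
$$

The integrand is nonnegative, and it is at least $K|z|^2$ on $\mathcal E$. Consequently,

$$
E|z|^2\le2+\sqrt{E|z|^4\,\Pr(\mathcal E^c)}\le C .
$$

Thus $E|S|^2=\operatorname{tr}\mathrm{Cov}(Y)\le\kappa m+C$. Jensen's inequality yields $G(\mu)\ge e^{-(\kappa m+C)/2}$ for every $N$.

The boxes (9) for group $j$ are disjoint, and their total $w$-measure is at least $(4+4a)^{-m}/(2n)$. For some $c_1=c_1(\kappa)\in(0,1)$, we conclude that

$$
\bar G\ge c_1^m/n. \tag{10}
$$

**Step 5: The two cases are hard to distinguish.** Choose

$$
n=\big\lfloor\tfrac12c_1^me^{-2\kappa}\kappa^{K/2}e^{-2\varepsilon}\big\rfloor .
$$

If $n=0$, the theorem holds for small $c$. Otherwise, the logarithms of the bounds (8) and (10) differ by more than $2\varepsilon$. An algorithm with error $\varepsilon$ then distinguishes flat from spiked $t$ with probability at least $2/3$.

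Run it on $h_t$ with

$$
t_j=t_0/2+\sigma g_j,\qquad \sigma=\frac{t_0}{2\sqrt{2\log(200n)}},
$$

and set $\zeta=(1-t_0/2)/\sigma$. Every answer is an affine function of $g$. With probability at least $0.99$, the vector $t$ is flat under $P_0$ and spiked under $P_j$.

For every $j$, the output laws therefore have total variation distance at least $1/3-0.02$. Lemma 2 gives $q>10^{-6}n/\zeta^2$. Since $\zeta^2\le CK^5$, the theorem follows. ∎

## IV. Monte Carlo Form of the Fourier Formula

Put $\rho=\min\{\varepsilon,1\}/4$ and $\Delta=K\min\{1,2\kappa^3/N\}$.

**Theorem 2.** Let $w$ be supported in $\{|\mu|\le R\}$, where $R\ge1$. There is an algorithm with error $\varepsilon$ that evaluates only $Z$, at most

$$
CK\Big(K+\log\frac{RN}\rho\Big)\Big(1+\rho^{-2}e^{\Delta}\kappa^{K/2}e^{-2\varepsilon}\Big)
$$

times. If $h$ and $\nabla h$ may also be evaluated, the same bound holds with $\Delta=0$, after multiplication by a polynomial in $K/\rho$.

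**Corollary 1.** Let $K\ge2$, and let $w$ be as in Theorem 1 with $m=1$. For all $N,q\ge1$, the optimal error over $\mathcal H_K$ with $q$ queries is

$$
\frac12\Big(\frac K2\log\kappa-\log q\Big)_++O\big(\log(K+\log N)\big).
$$

If only $Z$ may be evaluated, the optimal error satisfies (2).

The integrand of (1) oscillates, so we need to control its variance. The next lemma will do this.

**Lemma 3.** For every $h\in\mathcal H_K$ and every $\eta$, we have $\sup f_\eta\le e^\Delta f_\eta(0)$.

*Proof.* Let $p$ be the density of $X-\mu(\eta)$, and write $p^{*n}=e^{-V_n}$. We must show that $V_N(0)-\min V_N\le\Delta$.

A log-concave density on $\mathbb R^K$ is everywhere at most $e^K$ times its value at its mean [19]. It remains to prove the bound $2\kappa^3K/N$ for $N\ge2$. By Lemma 1,

$$
(\kappa n)^{-1}I\preceq\nabla^2V_n\preceq n^{-1}I .
$$

Let $Q(x)=p(x)p^{*(N-1)}(-x)/p^{*N}(0)$ be the density of one summand given that the sum is zero. It is $\kappa$-narrow, and it is centered by exchangeability. Differentiating the convolution gives

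$$
\theta:=\nabla V_N(0)=E_Q\nabla V_{N-1}(-x).
$$

Let $P$ have density proportional to $p(x)e^{\theta^\top x}$. Since $Q$ and $p$ are centered and $\nabla^2\psi\succeq I$,

$$
\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|p)+\log E_pe^{\theta^\top x}\ge|\theta|^2/2 .
$$

On the other hand, the logarithmic Sobolev inequality gives

$$
\mathrm{KL}(Q\|P)\le\frac\kappa2E_Q|\nabla V_{N-1}(-x)-\theta|^2\le\frac{\kappa E_Q|x|^2}{2(N-1)^2}\le\frac{\kappa^2K}{2(N-1)^2}.
$$

By strong convexity, $V_N(0)-\min V_N\le\kappa N|\theta|^2/2\le2\kappa^3K/N$. ∎

*Proof of Theorem 2.*

**Step 1: One sample.** Draw $\mu\sim w$. Find $\tilde\eta$ such that $y=\sqrt N(\mu-\mu(\tilde\eta))$ satisfies $|y|\le\rho\kappa^{-K/2}$.

To do so, apply gradient descent to $\psi(\eta)-\mu^\top\eta$, starting at zero with step size $1/\kappa$. Each step multiplies the norm of the gradient by at most $1-1/\kappa$. Finite differences give the gradient to any prescribed accuracy from $K+1$ values of $Z$. Thus $O(K(K+\log(RN/\rho)))$ evaluations suffice.

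Now draw $\omega\sim\gamma$ and calculate the rescaled integrand of (1):

$$
\Phi=e^{|\omega|^2/2-i\sqrt N\omega^\top\mu}\left(\frac{Z(\tilde\eta+i\omega/\sqrt N)}{Z(\tilde\eta)}\right)^N=E_{\tilde\eta}e^{i\omega^\top(S-y)} .
$$

Then $E_\omega\Phi=f_{\tilde\eta}(y)$. By (3) and strong convexity of $\psi$,

$$
e^{-|y|^2/2}G(\mu)\le f_{\tilde\eta}(y)\le G(\mu). \tag{11}
$$

Let $S'$ be an independent copy of $S$. Lemma 3 gives

$$
E_\omega|\Phi|^2=E_{\tilde\eta}e^{-|S-S'|^2/2}\le\sup f_{\tilde\eta}\le e^\Delta f_{\tilde\eta}(0).
$$

Since $f_{\tilde\eta}$ is $1$-Lipschitz, (5) and (11) imply $f_{\tilde\eta}(0)\le2G(\mu)$. Averaging over $\mu$, we find that $T=\operatorname{Re}\Phi$ satisfies

$$
|ET-\bar G|\le\rho\bar G/2,\qquad ET^2\le2e^\Delta\bar G. \tag{12}
$$

**Step 2: Averaging.** Put $\tau=\kappa^{-K/2}e^{2\varepsilon}$. Let $\hat G$ be the mean of $\lceil24e^\Delta/(\rho^2\tau)\rceil$ independent copies of $T$. By (12) and Chebyshev's inequality, with probability at least $2/3$,

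$$
|\hat G-\bar G|\le\rho\max\{\bar G,\tau\}.
$$

On this event there are two cases.

- If $\hat G\le\tau/2$, then $\bar G\in[\kappa^{-K/2},\tau]$. We estimate $\bar G$ by $\tau e^{-\varepsilon}$.
- If $\hat G>\tau/2$, then $|\hat G/\bar G-1|\le\rho$ or $|\bar G/\hat G-1|\le2\rho$. We estimate $\bar G$ by $\hat G$.

In both cases, the logarithmic error is at most $\varepsilon$. By (4), this proves the first assertion.

**Step 3: Evaluations of $h$.** If $N>K$, then $\Delta\le2\kappa^3$ and nothing more is needed. For $N\le K$, we use the following result [9]. Suppose that a strongly convex, smooth function $V$ on $\mathbb R^d$ has a known minimizer and condition number at most $\kappa$. Then $\int e^{-V}$ can be estimated within relative error $\delta$, with probability $3/4$, from $\mathrm{poly}(d/\delta)$ values of $V$ and $\nabla V$.

Once $Z(\tilde\eta)$ is known, $f_{\tilde\eta}(y)$ is a known multiple of the integral of $\prod_ih(x_i)$ over $\{\sum_ix_i=N\mu\}$. The potential $-\sum_i\log h(x_i)$ has condition number at most $\kappa$ on this subspace. Its minimizer is $(\mu,\dots,\mu)$ by symmetry.

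Taking medians, estimate $f_{\tilde\eta}(y)$ with relative error $\rho/8$ and failure probability $\rho\kappa^{-K/2}/8$. Let $T$ be this estimate clipped to $[0,1]$. By (5) and (11), it satisfies (12) with $\Delta=0$, so Step 2 applies. ∎

*Proof of Corollary 1.* Theorem 1 gives the lower bound. For the upper bound, note that $\log R=O(K)$, and solve the bound of Theorem 2 for $\varepsilon\ge1$. If $q$ is less than twice the polynomial prefactor, use the estimate of Remark 1 instead. ∎

## V. Approximability for Logistic Regression

### A. Logistic Regression and Its Parametric Complexity

We now turn to a discrete exponential family, for which no luckiness is needed. Let $A$ be an $n\times K$ matrix of rank $K$ with rows $a_i$. For $y\in\{0,1\}^n$ and $\theta\in\mathbb R^K$, put

$$
p_\theta(y)=\frac{e^{y^\top A\theta}}{Z(\theta)},\qquad Z(\theta)=\prod_i(1+e^{a_i^\top\theta}),\qquad \mathrm{PC}(A)=\sum_y\sup_\theta p_\theta(y).
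$$

Let $\mathrm{Ind}(A)$ count the index sets whose rows are linearly independent, including the empty set. Such a set of size $K$ is a *basis*. Let $\mathcal P$ be the convex hull of the indicator vectors of the bases, and define

$$
H(A)=\max_{x\in\mathcal P}\sum_ix_i\log(1/x_i).
$$

For rational $A$, this concave program can be solved to any fixed accuracy in polynomial time by the ellipsoid method, as in [16].

**Theorem 3.** For every $A$ of rank $K$,

$$
\max\{K\log2,\ \tfrac12H(A)-0.73K\}\le\log\mathrm{PC}(A)\le\log\mathrm{Ind}(A)\le H(A)+1.7K .
$$

**Remark 3.** The ratio of the outer bounds is always less than $7$, and it tends to $2$ as $H(A)/K\to\infty$. This gives a polynomial-time constant-factor approximation.

*Proof.* Write $\sigma(t)=1/(1+e^{-t})$.

**Upper bounds.** We prove $\mathrm{PC}\le\mathrm{Ind}$ by induction on $n$, allowing arbitrary rank and predictors $a_i^\top\theta+b_i$ with offsets. For $n=0$, both sides equal one. Removing a zero row changes neither side, so assume that $a_n\ne0$.

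Fix the first $n-1$ responses. Let $f(t)$ be the supremum of their likelihood subject to $a_n^\top\theta+b_n=t$. This function is log-concave. We claim that, for all $s,t$,

$$
f(t)\sigma(t)+f(s)(1-\sigma(s))\le\sup f+\int f\sigma'. \tag{13}
$$

For $t\le s$, the left side is at most $\sup f$. For $s<t$, it is at most

$$
\sup f+\min\{f(s),f(t)\}\,(\sigma(t)-\sigma(s)),
$$

and $f\ge\min\{f(s),f(t)\}$ on $[s,t]$. This proves (13).

Maximize (13) over $s,t$, and sum over the first $n-1$ responses. By induction, the sum of $\sup f$ is at most the number of independent sets omitting $n$. For fixed $t$, the sum of $f(t)$ is the PC of a model whose rows are restricted to $a_n^\perp$. By induction, it is at most the number of independent sets containing $n$. Since $\int\sigma'=1$, we obtain $\mathrm{PC}\le\mathrm{Ind}$.

Let $B$ be the number of bases, so that $\mathrm{Ind}(A)\le2^KB$. If $x_i$ are the inclusion probabilities of a uniform basis, subadditivity of entropy gives

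$$
\log B\le\sum_i\Big(x_i\log\frac1{x_i}+(1-x_i)\log\frac1{1-x_i}\Big)\le H(A)+K .
$$

**Lower bounds.** Each of the $2^K$ response patterns on a basis can be given probability arbitrarily close to one. Thus $\mathrm{PC}(A)\ge2^K$.

For positive weights $\lambda_i$, put $\Lambda=\mathrm{diag}(\lambda_i)$ and

$$
\xi(\theta)=\sum_i\lambda_ia_i\sigma(a_i^\top\theta).
$$

This is the gradient of the strictly convex function $\sum_i\lambda_i\log(1+e^{a_i^\top\theta})$. It maps $\mathbb R^K$ homeomorphically onto the interior of the zonotope $\sum_i[0,\lambda_ia_i]$. That zonotope has volume $\sum_S|\det(\Lambda A)_S|$, where $S$ runs over the bases.

Choose the prior under which $\xi$ is uniform. Comparison with the NML distribution shows that the mutual information $I(\xi;y)$ is at most $\log\mathrm{PC}(A)$. The error $\xi-A^\top\Lambda y$ is centered, with covariance at most $\frac14A^\top\Lambda^2A$. Its entropy bounds the conditional entropy of $\xi$ given $y$. By the Gaussian bound on entropy,

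$$
\log\mathrm{PC}(A)\ge\log\sum_S\sqrt{P_\lambda(S)}-\frac K2\log\frac{\pi e}2,\qquad P_\lambda(S)=\frac{(\det(\Lambda A)_S)^2}{\det(A^\top\Lambda^2A)} .
$$

The Cauchy–Binet formula shows that $P_\lambda$ is a probability distribution. Let $\Pi$ be the orthogonal projection onto the column space of $\Lambda A$. Then $P_\lambda(S)=\det\Pi_{SS}$, and the inclusion probabilities are $x_i=\Pi_{ii}$. Hadamard's inequality gives $P_\lambda(S)\le\prod_{i\in S}x_i$. Hence, by Jensen's inequality,

$$
\log\sum_S\sqrt{P_\lambda(S)}\ge\frac12E\log\frac1{P_\lambda(S)}\ge\frac12\sum_ix_i\log\frac1{x_i}.
$$

The laws $P_\lambda$ form a full exponential family on the bases, so their mean vectors $x$ fill the relative interior of $\mathcal P$. Taking the supremum over $\lambda$ completes the proof. ∎

### B. Hard Examples

**Theorem 4.** There is an absolute constant $c>0$ such that approximating $\log\mathrm{PC}(A)$ within $cK\log n$, given a rational matrix $A$, is NP-hard. In particular, $\log\mathrm{PC}(A)$ has no polynomial-time approximation scheme unless P = NP.

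*Proof.* The second assertion follows from the first and $\mathrm{PC}(A)\le\mathrm{Ind}(A)\le(n+1)^K$.

Let $\alpha$ be the independence number of a cubic graph with $k$ vertices and edge set $E$. Calculating $\alpha$ is APX-hard [20], and $\alpha\ge k/4$. Hence approximating $\alpha$ within $c_0k$ is NP-hard for some absolute $c_0>0$.

Fix an integer $s\ge8/c_0$, and set $r=k^s$ and $\delta=1/(3sk^2r)$. We use the following design.

- Each vertex $u$ has a parameter $\theta_u$ and $r$ rows with predictor $\theta_u$.
- Each edge $\{u,v\}$ has $s$ blocks. Each block has its own parameter $\varphi$ and $k$ rows with predictors $\varphi+l\delta(\theta_u+\theta_v)$, for $l=1,\dots,k$.

Thus $K=k+s|E|\le\frac52sk$, and $n\le k^{s+2}$ for large $k$. Let $\beta_j$ be the PC of $j$ Bernoulli observations. Stirling's formula gives $\log\beta_j=\frac12\log j+O(1)$.

**Lower estimate.** Take a minimum vertex cover, and let its parameters tend to $+\infty$ while the other vertex parameters stay fixed. The responses at the cover become all ones, and the slope in every block tends to $+\infty$. By choosing $\varphi$, any of the $k+1$ patterns $0\cdots01\cdots1$ in a block can be given probability tending to one. The other $\alpha$ vertices remain independent Bernoulli models. Therefore

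$$
\mathrm{PC}(A)\ge\beta_r^{\alpha}(k+1)^{s|E|}. \tag{14}
$$

**Upper estimate.** Given the responses, let $J$ be the set of vertices whose $r$ responses are constant. For $u\notin J$, their likelihood satisfies $L_u(\theta_u)\le e^{-|\theta_u|}$, and its maximum satisfies $\hat L_u\ge2^{-r}$. Thus

$$
L_u(\theta_u)\le\hat L_u^{1-1/r}e^{-|\theta_u|/r}\le2\hat L_ue^{-|\theta_u|/r}.
$$

The log likelihood of a row is $1$-Lipschitz in its predictor. Replacing $\theta_u$ by zero in all blocks therefore changes their log likelihood by at most $3sk^2\delta|\theta_u|=|\theta_u|/r$. Let $A_J$ consist of the block rows after this replacement for every $u\notin J$. Summing over the responses gives

$$
\mathrm{PC}(A)\le\sum_J2^k\beta_r^{k-|J|}\,\mathrm{PC}(A_J). \tag{15}
$$

Suppose that $J$ covers $e_J$ edges. In $A_J$, each block on an uncovered edge is an independent Bernoulli model. The other blocks have $ske_J$ rows and rank at most $d=se_J+|J|$. By the bound $\mathrm{PC}\le\mathrm{Ind}$, their PC is at most

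$$
\sum_{j\le d}\binom{ske_J}j\le k^d(1+1/k)^{ske_J}\le k^d\exp(se_J).
$$

Hence the logarithm of the term $J$ in (15) is at most

$$
\frac s2\big(k+|E|+e_J-|J|\big)\log k+k\log k+O(K).
$$

Adding one endpoint of each uncovered edge to $J$ gives a vertex cover. Thus $|J|+|E|-e_J\ge k-\alpha$. There are $2^k$ terms in (15), so together with (14) we obtain

$$
-O(K)\le\log\mathrm{PC}(A)-\frac s2(\alpha+2|E|)\log k\le k\log k+O(K).
$$

An estimate of $\log\mathrm{PC}(A)$ within $cK\log n$ therefore determines $\alpha$ within

$$
\big(5c(s+2)+2/s+O(1/\log k)\big)k .
$$

For $c=c_0/(20(s+2))$ and large $k$, this is less than $c_0k$. ∎

## VI. Conclusion

For Gaussian-smoothed, strongly log-concave families and a suitable box as the luckiness region, we determined the trade-off between queries and error up to logarithmic terms. Among methods that evaluate only the partition function, the Fourier formula attains the optimal exponent as the sample size grows. For logistic regression, we gave a constant-factor approximation of the log PC and ruled out an approximation scheme unless P = NP.

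Two questions remain open. The first is whether the factor $e^{O(K/N)}$ is necessary when only the partition function is available. The second is the best polynomial-time approximation ratio for logistic regression.

## References

[1] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, 1987.

[2] P. Grünwald, *The Minimum Description Length Principle*. MIT Press, 2007.

[3] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Trans. Inf. Theory*, 1996.

[4] A. Suzuki and K. Yamanishi, "Exact calculation of normalized maximum likelihood code length using Fourier analysis," arXiv preprint, 2018.

[5] S. Hirai and K. Yamanishi, "Efficient computation of normalized maximum likelihood codes for Gaussian mixture models with its applications to clustering," *IEEE Trans. Inf. Theory*, 2013.

[6] A. Suzuki, K. Fukuzawa, and K. Yamanishi, "Foundation of calculating normalized maximum likelihood for continuous probability models," arXiv:2409.08387.

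[7] T. Roos, "Monte Carlo estimation of minimax regret with an application to MDL model selection," *Proc. IEEE ITW*, 2008.

[8] T. Lau and G. P. T. Choi, "The normalized maximum likelihood for regular non-smooth models: Measure-theoretic foundations and geometric sampling," arXiv:2605.24477.

[9] R. Ge, H. Lee, and J. Lu, "Estimating normalizing constants for log-concave distributions: Algorithms and lower bounds," *Proc. STOC*, 2020.

[10] P. Mathé and E. Novak, "Simple Monte Carlo and the Metropolis algorithm," *J. Complexity*, 2007.

[11] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," *IEEE Trans. Inf. Theory*, 2013.

[12] A. Andoni, H. L. Nguyen, Y. Polyanskiy, and Y. Wu, "Tight lower bound for linear sketches of moments," *Proc. ICALP*, 2013.

[13] J. G. Dowty, "Volumes of logistic regression models with applications to model selection," arXiv preprint, 2014.

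[14] M. Drmota, P. Jacquet, C. Wu, and W. Szpankowski, "Minimax regret with unbounded weights," *Proc. IEEE ISIT*, 2024.

[15] J. Qian, A. Rakhlin, and N. Zhivotovskiy, "Refined risk bounds for unbounded losses via transductive priors," arXiv preprint, 2024.

[16] N. Anari, S. Oveis Gharan, and C. Vinzant, "Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids," *Proc. FOCS*, 2018.

[17] M. Koivisto, "Parent assignment is hard for the MDL, AIC, and NML costs," *Proc. COLT*, 2006.

[18] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[19] M. Fradelizi, "Sections of convex bodies through their centroid," *Arch. Math.*, 1997.

[20] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoret. Comput. Sci.*, 2000.
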